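# Tight Regret Bounds for Probabilistic Synchronous Parallel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed stochastic gradient descent (SGD) uses a barrier to stop its $P$ workers from drifting apart. Under Stale Synchronous Parallel (SSP), a worker waits until no other worker is more than $s$ steps behind it. Under Probabilistic Synchronous Parallel (PSP), introduced by Wang, Catterall and Mortier, it checks only a random sample of $\beta$ workers. Their convergence theorem assumes independent lags with a postulated distribution, and it leaves a non-vanishing constant in the average regret.

We remove both the assumption and the constant. With probability $1-e^{-P}$ over the samples, simultaneously for all horizons, schedules and convex Lipschitz losses, SGD under PSP obeys the regret bound of SSP with staleness $s+O(1/\beta)$. The excess is independent of $P$, of $s$ and of the length of the run. We also show that every barrier which waits for at most $\beta\le P/2$ workers has excess $\Omega(1/\beta)$. In particular, one sample per step gives the minimax order of regret, even when the workers hold unrelated data.

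## 1 Introduction

A barrier decides when a worker in a distributed learning system may begin its next step. Bulk Synchronous Parallel (BSP) keeps all workers on the same step, SSP lets them differ by $s$ steps, and Asynchronous Parallel (ASP) imposes nothing. BSP and SSP have convergence guarantees for every schedule, but each of their decisions depends on every worker.

Wang, Catterall and Mortier [1] proposed PSP, which applies the SSP test to a random sample of $\beta$ workers. Their main result [1, Theorem 3] concerns the regret $R[X]$ after $T$ updates with learning rate $\sigma/\sqrt t$. It has the form

$$\mathbb P\Big(\frac{R[X]}T\ge O(T^{-1/2})+q+\delta\Big)\le\exp\Big(-\frac{T\delta^2}{c+b\delta/3}\Big),\qquad b\le 4PTL\sigma .$$

This statement has three limitations.

1. The bound on $q$ is proportional to $P\sigma$ and does not decay with $T$. Even tuning $\sigma$ to the horizon gives no better than $T^{-1/4}$.
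2. The right-hand side tends to zero only under a further assumption on $b$.
3. The lags are assumed to be independent of each other and of the iterates. Under the actual barrier they are dependent, because a waiting worker becomes a straggler for others.

We analyse the barrier itself and make no statistical assumption on the lags. Our contributions are the following.

- We count the updates that SSP would guarantee to a read but PSP does not deliver. In every schedule, including one chosen with knowledge of all future samples, their average number per read is $O(P/\beta)$ (Theorem 2). This is the main new ingredient.
- We deduce that $R[X]\le FL\sqrt{2(2s+1+O(1/\beta))PT}$, where $L$ is the Lipschitz constant and $F$ bounds the distance to the optimum. For the learning rate of [1] we obtain $R[X]/T=O(T^{-1/2})$ with no additive constant (Theorem 3).
- We prove the same order for the average of all workers' objectives, on which ASP does not converge.
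- We prove a lower bound for every barrier that waits for at most $\beta$ workers. It matches the term $2s+1$ exactly and, for $\beta\le P/2$, the term $1/\beta$ up to a constant (Theorem 4).

## 2 Background

Table 1 compares the guarantees.

| Barrier | Assumption on lags | Regret |
|---|---|---|
| SSP [2] | none | $\le 4FL\sqrt{2(s+1)PT}$ |
| PSP [1] | independent, postulated law | $\le O(\sqrt T)+(q+\delta)T$ |
| Unspecified [6, 7] | total delay at most $D$ | $O(FL\sqrt{T+D})$ |
| **PSP, Theorem 3** | none | $\le FL\sqrt{2(2s+1+184/\beta)PT}$ |
| **Any $\beta$ workers, Theorem 4** | worst case | $\ge(1-o(1))FL\sqrt{2(2s+1+1/\beta-1/P)PT}$ |

*Table 1. Regret on convex Lipschitz losses. The last two rows concern SGD with a constant learning rate.*

**SSP and PSP.** Ho et al. [2] proved the SSP bound by comparing each noisy state with a reference sequence. Dai et al. [3] added tail bounds under independence assumptions. Zhao et al. [4] carried PSP into federated learning, and Behfar and Mortier [5] analyse a weighted variant as round-by-round client selection. To our knowledge, no earlier bound for PSP covers all the schedules that its barrier permits.

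**Learning with delays.** Quanrud and Khashabi [6] bound regret by the total delay. Hsieh et al. [7] extend this to many agents, with $D$ counting unavailable gradients. These results take $D$ as given, whereas our task is to bound it. The bound does not follow by treating PSP as SSP with a larger staleness, since that staleness must grow like $\log P$ (Proposition 5). The lower bound for a fixed delay is due to Weinberger and Ordentlich [8]; see also [9].

**Asynchronous SGD.** Mishchenko et al. [10] and Koloskova et al. [11] obtain rates free of the maximum delay when the number of gradients in flight is bounded. With different data on different workers, their guarantees either have an error floor or require the server to choose the workers at random. Malenia SGD [12] avoids the floor by collecting gradients from every worker in every round. Here a worker may have many updates in flight, and no one waits for everyone.

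**Sparse synchronisation.** Waiting for random peers has been studied in parallel simulation by Greenberg, Shenker and Stolyar [13] and by Korniss et al. [14]. Under random timing they find that the spread of local clocks stays bounded as the system grows. Theorem 2 is a worst-case counterpart of this phenomenon. For fixed neighbours, Luo et al. [15] bound the gap between two workers by their graph distance.

## 3 System Model

The workers $V=\{1,\dots,P\}$ each perform $K$ steps, so there are $T=PK$ jobs. As in [1, 2], we identify the job $(i,k)$, step $k$ of worker $i$, with the index $t=(k-1)P+i$.

An *execution* assigns to each job $t$ a read time $r_t$, a later publication time $p_t$, and a *view* $U_t$, which is the set of jobs whose updates it reads. All times are distinct. Both $r_{i,k}$ and $p_{i,k}$ increase with $k$, and

$$\{u:p_u<r_t\}\ \subseteq\ U_t\ \subseteq\ \{u:r_u<r_t\}. \tag{1}$$

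Thus a published update is visible to every later read. With a parameter server, publication is the moment at which the server applies the update. A view may also contain unpublished updates, such as the reader's own. Computation and network delays are arbitrary.

### 3.1 Problem Formulation

Job $t$ has a convex $L$-Lipschitz loss $f_t:\mathbb R^d\to\mathbb R$. It reads the noisy state

$$\tilde x_t=x_0-\sum_{u\in U_t}\eta_ug_u$$

and computes a subgradient $g_t\in\partial f_t(\tilde x_t)$. For a point $x^\star$, such as a minimiser of $\sum_t f_t$, define

$$R[X]=\sum_t\big(f_t(\tilde x_t)-f_t(x^\star)\big),\qquad 
\bar R[X]=\sum_{i,k}\frac1P\sum_j\big(f_{j,k}(\tilde x_{i,k})-f_{j,k}(x^\star)\big).$$

The first quantity is the regret of [1]. The second, the *collective regret*, evaluates each state on the losses of all workers. It is the relevant measure when their data differ.

## 4 Analysis of Convergence

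We first define the barriers and the quantity that links them to regret. We then bound the regret of an arbitrary execution, bound that quantity under PSP, and prove the lower bound.

### 4.1 Formal Definition of Barrier Control Methods

A barrier consists of an integer $s\ge0$ and sets $S_{i,k}\subseteq V$. Worker $i$ may not begin step $k+s+1$ until every member of $S_{i,k}$ has published step $k$. Write $\hat r_{i,k}=r_{i,k+s+1}$. An execution *obeys* the barrier if

$$p_{j,k}<\hat r_{i,k}\qquad\text{for all } i\in V,\ 1\le k\le K-s-1,\ j\in S_{i,k}. \tag{2}$$

**ASP, SSP and BSP.** ASP takes $S_{i,k}=\emptyset$. SSP takes $S_{i,k}=V$, and BSP is its case $s=0$.

**PSP.** The sets $S_{i,k}$ are independent, their law does not depend on $k$, and for some real $\beta>0$,

$$\mathbb P(S_{i,k}\cap B=\emptyset)\le e^{-\beta|B|/P}\qquad\text{for all }B\subseteq V. \tag{3}$$

The rule of [1] draws $\beta$ workers uniformly without replacement. It satisfies (3), because the probability is at most $(1-|B|/P)^\beta$. Condition (3) also covers a worker that checks one uniform peer with probability $\beta<1$ and otherwise checks none.

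### 4.2 General Proof Framework

A *miss* is a tuple $(i,k,j,l)$ with

$$1\le l\le k\le K-s-1\qquad\text{and}\qquad \hat r_{i,k}<p_{j,l}.$$

It records that worker $i$ began step $k+s+1$ before update $(j,l)$ was published, which SSP forbids. Let $M_k$ be the number of misses with a given $k$. Put $W_n=M_1+\dots+M_n$, and let $W$ be the total number of misses.

We use two consequences of (1).

- The relations $u\in U_t$ and $t\in U_u$ cannot both hold.
- If $u\notin U_t$ and the step of $t$ exceeds that of $u$ by more than $s$, then the pair $(t,u)$ gives a miss.

Call an ordered pair $(t,u)$ *concurrent* if $u\notin U_t$ and $t\notin U_u$. This includes the case $t=u$. Expanding the square shows that, for any vectors $g_t$,

$$\Big\|\sum_tg_t\Big\|^2=2\sum_t\sum_{u\in U_t}\langle g_t,g_u\rangle+\sum_{(t,u)\text{ concurrent}}\langle g_t,g_u\rangle. \tag{4}$$

At most $(2s+1)PT$ ordered pairs have steps differing by at most $s$. The number of concurrent pairs is therefore at most

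$$N:=(2s+1)PT+2W .$$

### 4.3 Convergence of SGD under an Arbitrary Execution

The next theorem adapts standard arguments for delayed gradients [2, 6, 7] so that the bounds depend only on misses.

#### Theorem 1: Regret in terms of misses

Consider any execution.

(a) If $\eta_t=\eta$ and $\frac12\|x_0-x^\star\|^2\le F^2$, then

$$R[X]\le\frac{F^2}\eta+\frac12\eta L^2N,\qquad \bar R[X]\le\frac{F^2}\eta+\frac52\eta L^2N .$$

(b) Let $\eta_t=\sigma/\sqrt t$ and $x_t=x_0-\sum_{u<t}\eta_ug_u$. Assume, as in [1, 2], that $\frac12\|x_t-x^\star\|^2\le F^2$ for all $t$. If $\varepsilon\ge 0$ and $W_n\le\varepsilon P^2n$ for all $n$, then

$$\frac{R[X]}T\le\frac1{\sqrt T}\Big(\frac{F^2}\sigma+2(s+2+3\varepsilon)P\sigma L^2\Big). \tag{5}$$

#### Proof

By convexity, $R[X]\le\sum_t\langle g_t,\tilde x_t-x^\star\rangle$. We also have $\|g_t\|\le L$.

**Constant learning rate.** Put $G=\sum_tg_t$. By (4),

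$$\sum_t\langle g_t,\tilde x_t-x^\star\rangle=\langle G,x_0-x^\star\rangle-\frac\eta2\|G\|^2+\frac\eta2\sum_{\text{concurrent}}\langle g_t,g_u\rangle\le\frac{F^2}\eta+\frac12\eta L^2N .$$

**Collective regret.** The Lipschitz property gives

$$f_{j,k}(\tilde x_{i,k})\le f_{j,k}(\tilde x_{j,k})+\eta L^2\,|U_{i,k}\triangle U_{j,k}|,$$

and hence

$$\bar R[X]\le R[X]+\frac{\eta L^2}P\sum_k\sum_{i,j}|U_{i,k}\triangle U_{j,k}| .$$

Suppose that a job $u$ of step $l$ lies in $c$ of the $P$ views of step $k$. Then the pair $(u,k)$ contributes $2c(P-c)$ to the last sum. There are three cases.

- If $|k-l|\le s$, the contribution is at most $P^2/2$. There are at most $(2s+1)T$ such pairs.
- If $k>l+s$, it is at most $2P(P-c)$. Each of the $P-c$ jobs $t$ that do not see $u$ gives a miss $(t,u)$.
- If $k<l-s$, it is at most $2Pc$. Each of the $c$ jobs $t$ that see $u$ is absent from $U_u$, and so gives a miss $(u,t)$.

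The sum is therefore at most $\frac12(2s+1)P^2T+4PW\le2PN$. This proves (a).

**Decreasing learning rate.** Put $D_t=\frac12\|x_t-x^\star\|^2$. Then

$$\langle g_t,x_t-x^\star\rangle=\frac{D_t-D_{t+1}}{\eta_t}+\frac{\eta_t}2\|g_t\|^2 ,$$

and summation by parts bounds the sum over $t$ by $F^2/\eta_T+\frac12L^2\sum_t\eta_t$.

Next,

$$\tilde x_t-x_t=\sum_{u<t,\ u\notin U_t}\eta_ug_u-\sum_{u>t,\ u\in U_t}\eta_ug_u .$$

Take the inner product with $g_t$, sum over $t$, and exchange the names $t$ and $u$ in the second sum. Since $t\in U_u$ implies $u\notin U_t$, we obtain

$$\sum_t\langle g_t,\tilde x_t-x_t\rangle=\sum_{u<t,\ u\notin U_t}\big(\eta_u-\eta_t\mathbf 1[t\in U_u]\big)\langle g_t,g_u\rangle\le L^2\sum_{u<t,\ u\notin U_t}\eta_u .$$

For each $u$, fewer than $(s+1)P$ jobs $t>u$ lie within $s$ steps of it. These pairs, together with $\frac12\sum_t\eta_t$, have total weight at most $2(s+1)P\sigma\sqrt T$. Every other pair is a miss.

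**Weighting the misses.** Fix the read at time $\hat r_{i,k}$, and put $\eta'_u=\min\{\eta_u,\sigma\sqrt{k/P}\}$. This truncation removes total weight

$$\sum_u(\eta_u-\eta'_u)\le\sigma\int_0^{P/k}\big(v^{-1/2}-\sqrt{k/P}\big)\,dv=\sigma\sqrt{P/k}.$$

For each $j$, the sequence $\eta'_{j,1},\dots,\eta'_{j,k}$ is non-increasing, and its sum is at most

$$\sigma\sqrt{k/P}+\sum_{l=2}^k\frac\sigma{\sqrt{(l-1)P}}\le3\sigma\sqrt{k/P}.$$

Because $p_{j,l}$ increases with $l$, the values of $l$ for which $(i,k,j,l)$ is a miss form a final segment of $1,\dots,k$. Their mean truncated weight is therefore at most $3\sigma/\sqrt{kP}$.

Summation by parts and $W_n\le\varepsilon P^2n$ give $\sum_kM_k/\sqrt k\le2\varepsilon P^2\sqrt K$. So the misses have total weight at most

$$\sum_k\Big(P\sigma\sqrt{P/k}+\frac{3\sigma M_k}{\sqrt{kP}}\Big)\le(2+6\varepsilon)P\sigma\sqrt T .$$

Adding the contributions proves (5). ∎

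### 4.4 Convergence of SGD under PSP

A miss $(i,k,j,l)$ is possible only if $i$ failed to sample $j$ throughout the interval $[l,k]$. Treating each interval of length $h$ separately allows about $P^2/(\beta h)$ such pairs, and the sum over $h$ diverges. We therefore treat all intervals with the same midpoint together. For these intervals it suffices to know the order of the workers at the midpoint up to dyadic rank, and there are only $e^{O(P)}$ such coarse orders. Union bounds over dyadic classes are familiar from the Kahn–Szemerédi argument for random graphs [16].

#### Theorem 2: PSP sampling

For $0<\delta<1$, let

$$\varepsilon=\frac1\beta\Big(80+\frac{12\ln(1/\delta)}P\Big). \tag{6}$$

With probability at least $1-\delta$ over the samples, the following holds for all $s$ and $K$. Every execution obeying the PSP barrier satisfies

$$W_n\le\varepsilon P^2n\qquad\text{for all }1\le n\le K-s-1 .$$

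In particular, $W\le\varepsilon PT$. Moreover, for fixed $s$ and $K$, the maximum of $W$ over these executions has expectation at most $80PT/\beta$.

#### Proof

**Ladders.** Let $Q=\lfloor\log_2P\rfloor$. A *ladder* is a sequence $\mathbf A=(A_0,\dots,A_Q)$ of disjoint subsets of $V$ with $|A_0\cup\dots\cup A_a|=2^a$ for every $a$. Put $\hat A_a=A_0\cup\dots\cup A_{a+1}$ for $a<Q$, and $\hat A_Q=V$. Then

$$2^a\le2|A_a|,\qquad\sum_a|\hat A_a|\le2^{Q+1}+P\le3P .$$

A ladder is determined by choosing its union and then halving it repeatedly. The number of ladders is therefore

$$\binom P{2^Q}\prod_{a=1}^Q\binom{2^a}{2^{a-1}}\le\binom P{2^Q}4^{2^Q}\le5^P .$$

**Gaps in the samples.** Extend the samples to all $k\in\mathbb Z$ by independent copies. Define two run lengths, each of which may be zero.

- $\ell^-_m(A,j)$ is the number of consecutive indices $v=m,m-1,\dots$ at which no $i\in A$ has $j\in S_{i,v}$.
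- $\ell^+_m(i,B)$ is the number of consecutive indices $v=m,m+1,\dots$ at which $S_{i,v}\cap B=\emptyset$.

Taking maxima over pairs of ladders, set

$$Y^-_m=\frac\beta P\max_{\mathbf A,\mathbf B}\sum_a|A_a|\sum_{j\in\hat B_a}\ell^-_m(A_a,j),\qquad 
Y^+_m=\frac\beta P\max_{\mathbf A,\mathbf B}\sum_a|B_a|\sum_{i\in\hat A_a}\ell^+_m(i,B_a),$$

and let $Y_m=(Y^-_m+Y^+_m)/2$. These variables depend only on the samples.

**Lemma 1.** *Every execution obeying (2) satisfies $W_n\le\frac{8P}\beta\sum_{m=1}^nY_m$.*

*Proof.* Let $Z_m$ count the triples $(i,j,h)$ with $h\ge0$, $1\le m-h$, $m+h\le n$ and

$$\hat r_{i,m+h}<p_{j,m-h}.$$

Given a miss $(i,k,j,l)$ with $k\le n$, put $m=\lfloor(k+l)/2\rfloor$ and $h=m-l$. Then $k\in\{m+h,m+h+1\}$, so $(i,j,h)$ is counted by $Z_m$. Each such triple arises from at most two misses. Hence $W_n\le2\sum_{m=1}^nZ_m$.

Fix $m$. Let $\rho(i)$ be the rank of $\hat r_{i,m}$ among the $P$ workers in increasing order. Let $\pi(j)$ be the rank of $p_{j,m}$ in decreasing order. Define two ladders by

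$$A_a=\{i:2^{a-1}<\rho(i)\le2^a\},\qquad B_a=\{j:2^{a-1}<\pi(j)\le2^a\}.$$

Consider a triple $(i,j,h)$ counted by $Z_m$.

*Case 1: $\pi(j)\le\rho(i)$.* Let $a=\lfloor\log_2\rho(i)\rfloor$. Then $\pi(j)<2^{a+1}$, so $j\in\hat B_a$. Every $i'\in A_a$ has $\rho(i')\le\rho(i)$. For $m-h\le v\le m$ it follows that

$$\hat r_{i',v}\le\hat r_{i',m}\le\hat r_{i,m}\le\hat r_{i,m+h}<p_{j,m-h}\le p_{j,v}.$$

By (2), $j\notin S_{i',v}$. Thus $0\le h<\ell^-_m(A_a,j)$. At most $2^a\le2|A_a|$ workers $i$ give the same value of $a$. This case therefore contains at most $2PY^-_m/\beta$ triples.

*Case 2: $\rho(i)<\pi(j)$.* Let $a=\lfloor\log_2\pi(j)\rfloor$, so that $i\in\hat A_a$. Every $j'\in B_a$ has $\pi(j')\le\pi(j)$. For $m\le v\le m+h$ it follows that

$$\hat r_{i,v}\le\hat r_{i,m+h}<p_{j,m-h}\le p_{j,m}\le p_{j',m}\le p_{j',v}.$$

By (2), $j'\notin S_{i,v}$. Thus $0\le h<\ell^+_m(i,B_a)$. At most $2|B_a|$ workers $j$ give the same value of $a$. This case therefore contains at most $2PY^+_m/\beta$ triples.

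Together the two cases give $Z_m\le4PY_m/\beta$. ∎

**Lemma 2.** *$\mathbb E\,e^{2Y_m/3}\le675^P$.*

*Proof.* By independence and (3), every fixed finite set $E$ of triples $(i,v,j)$ satisfies

$$\mathbb P\big(j\notin S_{i,v}\text{ for all }(i,v,j)\in E\big)\le e^{-\beta|E|/P}. \tag{7}$$

Fix two ladders, and put $X_{a,j}=\frac\beta P|A_a|\,\ell^-_m(A_a,j)$ for $j\in\hat B_a$. There are at most $3P$ of these variables.

Let $z_{a,j}\ge0$ be real numbers, and put $n_{a,j}=\lceil Pz_{a,j}/(\beta|A_a|)\rceil$. The event $X_{a,j}\ge z_{a,j}$ says that no triple in

$$A_a\times\{m-n_{a,j}+1,\dots,m\}\times\{j\}$$

is sampled. These sets of triples are disjoint, because the sets $A_a$ are disjoint. So (7) gives

$$\mathbb P\big(X_{a,j}\ge z_{a,j}\text{ for all }a,j\big)\le\prod_{a,j}e^{-z_{a,j}}.$$

Let $\mu$ be the measure on $[0,\infty)$ with a unit atom at $0$ and density $\frac23e^{2z/3}$. Then $e^{2X/3}=\int\mathbf 1[X\ge z]\,\mu(dz)$ for $X\ge0$, and $\int e^{-z}\mu(dz)=3$. Integrating the last inequality against $\mu$ in each variable gives

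$$\mathbb E\exp\Big(\frac23\sum_{a,j}X_{a,j}\Big)\le3^{3P}.$$

Summing over at most $25^P$ pairs of ladders yields $\mathbb E\,e^{2Y^-_m/3}\le675^P$.

The same argument bounds $Y^+_m$. There the sets of triples have the form $\{i\}\times\{m,\dots,m+n_{a,i}-1\}\times B_a$, and they are disjoint because the sets $B_a$ are. Convexity of the exponential then gives the bound for $Y_m$. ∎

**All horizons at once.** We use Wiener's maximal inequality [17]: a stationary sequence of non-negative random variables $\zeta_1,\zeta_2,\dots$ satisfies

$$\mathbb P\Big(\sup_n\frac1n\sum_{m=1}^n\zeta_m>\theta\Big)\le\frac{\mathbb E\zeta_1}\theta\qquad\text{for all }\theta>0 .$$

The sequence $\zeta_m=e^{2Y_m/3}$ is stationary, since it is a fixed function of the shifts of an i.i.d. sequence. Take $\theta=675^P/\delta$ and apply Jensen's inequality to the average over $m$. With probability at least $1-\delta$,

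$$\frac1n\sum_{m=1}^nY_m\le\frac32\big(P\ln675+\ln(1/\delta)\big)\qquad\text{for all }n .$$

Since $12\ln675<80$, Lemma 1 gives the first claim. Lemma 2 and Jensen's inequality also give $\mathbb EY_m\le\frac32P\ln675$, which proves the claim about the expectation. ∎

#### Theorem 3: SGD under PSP

Let $\varepsilon$ be given by (6), and put $\Lambda=2(s+\varepsilon)+1$. With probability at least $1-\delta$ over the samples, the following statements hold simultaneously for all $K$, all executions obeying the PSP barrier, all convex $L$-Lipschitz losses and all $x^\star$.

(a) If $\frac12\|x_0-x^\star\|^2\le F^2$ and $\eta_t=\frac FL\sqrt{2/(\Lambda PT)}$, then

$$R[X]\le FL\sqrt{2\Lambda PT},\qquad\bar R[X]\le3FL\sqrt{2\Lambda PT}.$$

(b) If $\eta_t=\sigma/\sqrt t$ and $\frac12\|x_t-x^\star\|^2\le F^2$ for all $t$, then

$$\frac{R[X]}T\le\frac1{\sqrt T}\Big(\frac{F^2}\sigma+2(s+2+3\varepsilon)P\sigma L^2\Big).$$

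For $\delta=e^{-P}$ we have $\varepsilon=92/\beta$.

#### Proof

On the event of Theorem 2 we have $N\le\Lambda PT$ and $W_n\le\varepsilon P^2n$ for all $n$. Substitute these bounds into Theorem 1. ∎

#### Corollary: Heterogeneous data

Let worker $i$ hold a convex $L$-Lipschitz objective $\phi_i$. Let $x^\star$ minimise $\phi=\frac1P\sum_i\phi_i$, with $\frac12\|x_0-x^\star\|^2\le F^2$. Suppose that each job $t=(i,k)$ uses a stochastic subgradient with $\|g_t\|\le L$ and $\mathbb E[g_t\mid\tilde x_t]\in\partial\phi_i(\tilde x_t)$. Take the learning rate of Theorem 3(a) with $\Lambda=2s+1+160/\beta$. Then, under PSP, the average $\bar x=\frac1T\sum_t\tilde x_t$ satisfies

$$\mathbb E\,\phi(\bar x)-\phi(x^\star)\le3FL\sqrt{2\Lambda/K}.$$

#### Proof

Take $f_{i,k}=\phi_i$. The first inequality in the proof of Theorem 1 now holds in expectation. The rest of the proof of part (a) uses only $\|g_t\|\le L$ and the Lipschitz property. Theorem 2 gives $\mathbb EN\le\Lambda PT$, and convexity gives $\phi(\bar x)-\phi(x^\star)\le\bar R[X]/T$. ∎

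### 4.5 Optimality of the Bounds

Part (b) below is the known block argument [8, 9], included for completeness.

#### Theorem 4: Lower bounds for every barrier

Fix $s$, an integer $1\le\beta\le P$, and any sets $S_{i,k}$ of size at most $\beta$. Put $\nu=2s+1+1/\beta-1/P$.

(a) For each $K>s+1$, some execution obeying the barrier has

$$W\ge\Big(\frac1{2\beta}-\frac1{2P}\Big)P^2(K-s-1).$$

On this execution, for every constant learning rate $\eta>0$, there are convex $L$-Lipschitz losses on $\mathbb R^2$ and a minimiser $x^\star$ of their sum such that $\frac12\|x_0-x^\star\|^2=F^2$ and

$$R[X]\ge(1-o(1))\,FL\sqrt{2\nu PT}\qquad\text{as }K\to\infty .$$

The term $o(1)$ depends only on $K$ and $s$.

(b) Suppose that $s+1$ divides $K$. There is an execution obeying the barrier with the following property. For any rule that chooses $\tilde x_t$ from the losses in its view, there are $L$-Lipschitz linear losses and a point $x^\star$ with $\frac12\|x_0-x^\star\|^2=F^2$ such that

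$$\mathbb ER[X]=\mathbb E\bar R[X]\ge FL\sqrt{(s+1)PT}.$$

#### Proof

Take $x_0=0$.

**The execution for (a).** Perform the reads in the order of $t$. Publish $(j,l)$ just before the first read $(i,l+s+1)$ with $j\in S_{i,l}$. If there is no such read, publish it just after the last read of step $\min\{l+s+1,K\}$. Order the publications that fall between the same two reads, or after the last read, by their step. Let each view contain exactly the published updates. This execution obeys (2).

The read $(i,k)$ sees all steps up to $k-s-2$ and no step from $k-s$ onwards. It sees at most $\beta i$ updates of step $k-s-1$. Hence every $M_k$ is at least

$$\sum_{i=1}^P(P-\beta i)_+\ge\int_0^\infty(P-\beta v)_+\,dv-\frac P2=\frac{P^2}{2\beta}-\frac P2 ,$$

where we used that the trapezoidal rule overestimates the integral of a convex function. This proves the bound on $W$.

Jobs at most $s$ steps apart are always concurrent, and jobs more than $s+1$ steps apart never are. Jobs exactly $s+1$ steps apart are concurrent precisely when they give a miss. So the number of concurrent pairs $(t,u)$ with $t$ in step $k$ is at most $(2s+3)P^2$. It is at least $\nu P^2$ when $s+1<k\le K-s-1$.

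**The losses for (a).** Write $x=(y,z)$. For large $K$, choose $K_0\in\{\lceil K^{3/4}\rceil,\lceil K^{3/4}\rceil+1\}$ with $K-K_0$ even.

- In the first $K_0$ steps, let $f_t=L|y-\sqrt2F|$ and $\xi_t=0$.
- In the remaining steps, let $f_t=\xi_tLz$, with $\xi_t=1$ in the first half of those steps and $\xi_t=-1$ in the second half.

The point $x^\star=(\sqrt2F,0)$ minimises the sum, and $f_t(x^\star)=0$ for every $t$.

The first coordinate of $\tilde x_t$ is at most $\eta L(t-1)$. The first $K_0$ steps therefore contribute at least

$$L\int_0^{PK_0}(\sqrt2F-\eta Lv)_+\,dv\ge\min\Big\{\frac{F^2}\eta,\ \frac{FLPK_0}{\sqrt2}\Big\}.$$

By (4) and $\sum_t\xi_t=0$, the remaining steps contribute

$$-\eta L^2\sum_t\sum_{u\in U_t}\xi_t\xi_u=\frac{\eta L^2}2\sum_{\text{concurrent}}\xi_t\xi_u\ge(1-o(1))\,\frac{\eta L^2}2\,\nu PT .$$

The inequality holds because $\xi$ is constant and non-zero on the steps $k-s-1,\dots,k+s+1$ for all but $K_0+4(s+1)$ values of $k$.

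If the minimum above is $F^2/\eta$, the arithmetic–geometric mean inequality gives the claim. Otherwise $R[X]\ge FLPK^{3/4}/\sqrt2$, which exceeds $FLP\sqrt{2\nu K}$ for large $K$.

**Part (b).** Divide the steps into blocks of $s+1$, each containing $J=(s+1)P$ jobs. Run the blocks in turn, performing all the reads of a block before any of its publications. Let each view contain only the published updates. This obeys every barrier of staleness $s$.

Give all jobs of block $a$ the loss $\xi_aLx$ on $\mathbb R$, where the $\xi_a$ are independent uniform signs. The two regrets coincide, and the rule has expected loss zero. By Khintchine's inequality, $\mathbb E|\sum_a\xi_a|\ge\sqrt{T/(2J)}$. So the better of the points $\pm\sqrt2F$ has expected total loss at most $-FL\sqrt{JT}$. Some choice of signs therefore attains the claimed regret. ∎

## 5 Discussion

### 5.1 Discussion of the Bounds

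SSP has $W=0$. By Theorems 1(a) and 4(a), its worst-case regret at the best constant learning rate is $(1+o(1))FL\sqrt{2(2s+1)PT}$. Define the *effective staleness* of another barrier as the value of $s$ at which this expression equals its own worst-case regret. With probability $1-e^{-P}$, as $K\to\infty$, uniform samples of size $\beta$ give

$$s+\frac1{2\beta}-\frac1{2P}-o(1)\ \le\ s_{\rm eff}\ \le\ s+\frac{92}\beta .$$

The lower bound applies to every way of choosing $\beta$ workers. For $\beta\le P/2$, no designed sequence of neighbours can therefore reduce the excess by more than a constant factor.

The ratio of the PSP bound to the exact SSP value tends to one as $\beta(s+1)$ grows, uniformly in $P$. For $s=4$ and $\beta=10$, the values used in the experiments of [1], the ratio is below $1.75$. Since (3) allows $\beta=1/(s+1)$, even one check per $s+1$ steps on average preserves the minimax order.

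We have not optimised the constant 92. The analysis assumes a fixed set of workers, each of which keeps its sample until that sample has caught up. It does not cover crashes, or a worker that discards a blocking sample and draws again.

### 5.2 PSP vs. ASP

Under ASP every view may be empty, so the regret can be linear in $T$. If each worker must publish before its next read, at most $P$ jobs are in flight, and $R[X]=O(FL\sqrt{PT})$ follows from [7] without any barrier.

The collective guarantee fails even in that case. Take $\phi_1=L|x|$, $\phi_2=\frac L2|x-1|$ and $x_0=0$, and let worker 1 finish before worker 2 starts. If $\eta\to0$ and $\eta K\to\infty$, then $\bar x\to\frac12$, and the error tends to $L/8$. The Corollary shows that one sample per step removes this bias.

### 5.3 PSP vs. SSP

PSP matches SSP in average staleness while permitting a much larger maximum lag, and this freedom saves time. Part (b) below uses a standard path-counting argument; compare the bounds for networks of bounded degree in [18].

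#### Proposition 5: Maximum lag and running time

Suppose that $|S_{i,k}|\le\beta$ for all $i,k$, and let $\lambda>1$ solve $\lambda^{s+1}=\lambda^s+\beta$.

(a) If $\lambda^h<P$ and $0\le h<k\le K$, then in some execution obeying the barrier one worker begins step $k$ before another begins step $k-h$.

(b) Let the jobs take independent exponential times of mean one, independently of the sets. Suppose that each worker runs one job at a time, publishes on finishing, and starts as early as the barrier allows. Then the expected running time is at most $2K\ln(2\lambda)+2\ln P$. Under SSP it is at least $K\ln P/(s+1)$.

#### Proof

The *parents* of $(i,k)$ are $(i,k-1)$ and the jobs $(j,k-s-1)$ with $j\in S_{i,k-s-1}$, whenever these exist.

(a) Consider a job of step $k$ together with its ancestors, and count the workers that own one of these jobs at step $k-h$ or later. Let $w(h)$ be the maximum of this count over all jobs. Then $w(h)=0$ for $h<0$ and $w(0)=1$, while

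$$w(h)\le w(h-1)+\beta\,w(h-s-1)\qquad\text{for }h\ge1 .$$

Hence $w(h)\le\lambda^h<P$. Run the jobs one at a time, parents first, starting with the ancestors of a job of step $k$ and then that job. When it starts, some worker has not begun step $k-h$.

(b) The running time is the largest total duration of a maximal chain of parents descending from step $K$. The number of chains from one job obeys the same recursion, so there are at most $P\lambda^K$ chains in all. Each contains at most $K$ jobs. A duration $\tau$ has $\mathbb Ee^{\tau/2}=2$, so $\mathbb Ee^{\text{time}/2}\le P(2\lambda)^K$. Jensen's inequality gives the upper bound.

Under SSP, the steps $1,\ s+2,\ 2s+3,\dots$ cannot overlap in time. Each lasts at least the maximum of $P$ durations, whose mean exceeds $\ln P$. ∎

With $s=0$ and $\beta=1$, PSP thus has expected running time at most $2.8K+2\ln P$ in this timing model, and worst-case regret $O(FL\sqrt{PT})$. On long runs, SSP matches that time within a constant factor only if $s+1=\Omega(\log P)$. By Theorem 4, its worst-case regret is then $\Omega(FL\sqrt{PT\log P})$. No choice of staleness gives SSP both guarantees.

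## 6 Conclusion

We proved that SGD under the PSP barrier has vanishing average regret for every schedule, with no assumption on the distribution of lags. For $\beta\le P/2$, replacing the full SSP test by a sample of $\beta$ workers costs $\Theta(1/\beta)$ additional steps of effective staleness. No barrier that waits for $\beta$ workers improves this order. This confirms, in the worst case, the observation of Wang, Catterall and Mortier that a small sample gives most of the benefit of full synchronisation.
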